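# The Worst-Case Strength of k-Partition Inequalities in Survivable Network Design

Claude

*Autonomous unpublished manuscript*

This paper considers the design of an undirected multicommodity network with one facility type and splittable flows, in which all traffic must remain routable after any single edge fails. A standard way to obtain cutting planes is to shrink the $n$ nodes to $k$ and use valid inequalities of the smaller problem. We determine the worst-case strength of this method for every $k$. When all $k$-partition inequalities in the capacity variables are added to the capacity formulation, the worst ratio of the optimum to the linear programming bound, over $n$-node multigraphs, is
$$\Theta\left(\min\left\{\log\frac{2n}{k},\ \frac{\log n}{\log\log n}\right\}\right).$$
Thus, for fixed $\varepsilon>0$, partitions with $n^{1-\varepsilon}$ parts leave a ratio of the same order as cuts do, and the ratio is bounded exactly when $k=\Omega(n)$. The same formula holds without the survivability requirement. We also prove that traffic which is routable in every $k$-node shrinking is routable in the original network with congestion $1+O(\log(n/k))$.

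*Subject classifications*: multicommodity flow; network design; survivability; $k$-partition; integrality gap; metric embedding.

## 1. Introduction and Problem Formulation

The standard network design problem (NDP) asks for the cheapest integer capacities that support a given traffic matrix. In the survivable problem (SNDP), the capacities must also support the traffic when any one edge is lost, with all demands free to change their routes. Many of the known facets of both problems come from partitioning the nodes into $k$ subsets and shrinking each subset to a node.

Agarwal (2013) proved that facets of the shrunk SNDP are facets of the original when the subsets induce two-edge-connected subgraphs. He derived two classes of three-partition inequalities and 25 four-partition inequalities, and found that they substantially improve the bounds. He proposed studying five-partitions next, as well as the value of such inequalities under other restoration schemes.

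Behind this program is the question of how fast the bound improves as $k$ grows. We answer it in the worst case, for all $k$ at once. We allow every valid inequality of every shrunk problem, so the answer does not depend on which facets have been discovered.

Let $G=(V,E)$ be a connected undirected multigraph with $n$ nodes, facility costs $c_e\ge0$, and demands $d_{uv}\ge 0$ on unordered node pairs. Each facility has unit capacity. A vector $x\in\mathbb R_+^E$ *carries* $d$ if the demands have a fractional routing with load at most $x_e$ on each edge $e$. It is *survivable* if it carries $d$ in $G$ and in $G-t$ for every $t\in E$. For feasible instances, let
$$z=\min\{cx: x\text{ integer and survivable}\},\qquad z^0=\min\{cx: x\text{ integer and carries }d\}.$$

A *$k$-partition* is a partition of $V$ into at most $k$ subsets. Its *shrunk instance* has one node per subset, retains each edge between different subsets separately, and adds up the demands between subsets. A *$k$-partition inequality* is any linear inequality satisfied by all integer survivable vectors of a shrunk instance. Let $Q_k$ be the set of $x\ge0$ satisfying all such inequalities, for all $k$-partitions. Define
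$$LB_k=\min\{cx:x\in Q_k\},\qquad LB_k^+=\min\{cx:x\in Q_k,\ x\text{ survivable}\}.$$

The bound $LB_k^+$ comes from the linear relaxation of the capacity formulation, that is, all metric inequalities, together with all $k$-partition inequalities. The bound $LB_k$ omits the metric inequalities, as does the root-node computation of Agarwal (2013).

Let $g(n,k)$ and $\bar g(n,k)$ be the suprema of $z/LB_k^+$ and $z/LB_k$ over $n$-node instances with $z>0$. Replacing "survivable" by "carries $d$" throughout defines $Q_k^0$, $g^0$ and $\bar g^0$ for the NDP. Note that $Q_k\subseteq Q_k^0$.

Logarithms are to base 2, and all implied constants are absolute. Theorems 1–4 hold for all $n\ge4$ and $2\le k\le n$. The first is our main result.

**Theorem 1.** *Both $g(n,k)$ and $g^0(n,k)$ are*
$$\Theta\left(\min\left\{\log\frac{2n}{k},\ \frac{\log n}{\log\log n}\right\}\right).$$
*The statement for $g$ remains true if $z$ is replaced by the optimum under line restoration or under cycle protection, as defined in §3.*

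The order of the ratio is therefore unchanged from $k=2$ up to $k=n^{1-1/\log\log n}$. Beyond that point it falls like $\log(2n/k)$.

**Theorem 2.** *Both $\bar g(n,k)$ and $\bar g^0(n,k)$ are $O(\log(2n/k))$ and*
$$\Omega\left(\min\left\{\log\frac{2n}{k},\ \frac{\log n}{\log\log 2k}\right\}\right).\tag{1}$$

These two bounds match for every fixed $k$ and for all $k\ge n^{1-1/\log\log n}$. The next theorem concerns flows alone. For $k=2$ it is the logarithmic flow-cut gap.

**Theorem 3.** *If $x$ carries the demands of the shrunk instance of every $k$-partition, then $\lambda x$ carries $d$ for some $\lambda=1+O(\log(n/k))$. There are instances in which $\lambda$ must be at least of the order (1).*

For the NDP we can also follow the ratio all the way down to 1.

**Theorem 4.** $g^0(n,k)-1=\Theta\big(\min\{\log(n/k),\ \log n/\log\log n\}\big)$.

After the literature review in §2, we show in §3 that the two-partition inequalities pay for survivability. Section 4 proves an embedding theorem and derives the upper bounds from it. Section 5 constructs a graph that becomes easy to route in however it is shrunk, and §6 uses this graph for the lower bounds. Section 7 concludes.

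## 2. Literature Review

Magnanti et al. (1993) studied the two- and three-node NDP, and Agarwal (2006, 2009) the four-node NDP. Bienstock and Muratore (2000) studied cut-set polyhedra of survivable problems, and Atamtürk and Rajan (2008) gave partition inequalities for protection by directed cycles. The survey of Atamtürk and Günlük (2017) reports experiments in which two-, three- and four-partition cuts leave gaps of 12.5%, 6.3% and 2.6%. We know of no earlier worst-case analysis as a function of $k$.

For $k=2$, the relevant tools are well known. The flow-cut gap is $\Theta(\log n)$ (Leighton and Rao 1999, Linial et al. 1995, Aumann and Rabani 1998). Awerbuch and Azar (1997) applied random trees to network design, and Mansour and Peleg (1994) applied light spanners. Our $O(\log n/\log\log n)$ bound is the latter argument with the spanners of Chechik and Wulff-Nilsen (2018). Chekuri et al. (2005) gave a constant-factor approximation for adding backup capacity to a given network, by reduction to a connectivity problem. Lemma 1 follows their idea. Our contribution is the dependence on $k$.

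The embedding in §4 uses the random partitions of Calinescu et al. (2005) and Fakcharoenphol et al. (2004), and a density net as in Chan et al. (2006). As in Lee and Naor (2005), the scale at a point is tied to its distance from a chosen subset. Graphs made of a small core and pendant trees appear in Madry (2010). Abraham et al. (2007) and Jambulapati and Sidford (2020) avoid a factor $\log n$ in related settings, for near neighbors and for very sparse subgraphs respectively.

The work closest to §5 is that of Altschuler et al. (2025). They show that, for a fixed $N$-point metric space, a random regular graph has Poincaré constant $O(\min\{\log n,\log\log N\})$ with high probability. There the metric space is chosen before the graph. We need one graph that works for all $k$-point spaces, including those built from the graph itself, with $k$ as large as $n/100$. Step 2 of our proof adapts their idea of compressing a map to its values on a few nodes. Step 1 handles the dependence of the metric on the graph.

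## 3. The Projection Polyhedron and the Cost of Survivability

For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, and let $d(S)$ be the total demand between $S$ and $V\setminus S$. We write $x(F)=\sum_{e\in F}x_e$.

A *semimetric* $\mu$ on $V$ is a metric in which distinct nodes may be at distance zero. It is a *$k$-point semimetric* if the relation $\mu(u,v)=0$ has at most $k$ classes. For $e=uv$ we write $\mu(e)=\mu(u,v)$. The Japanese Theorem (Iri 1971, Onaga and Kakusho 1971) states that $x$ carries $d$ if and only if
$$\sum_{e\in E}\mu(e)x_e\ \ge\ \sum_{\{u,v\}}\mu(u,v)d_{uv}\tag{2}$$
for all semimetrics $\mu$. Hence $x$ carries the demands in every shrunk instance exactly when (2) holds for all $k$-point semimetrics.

Every $x\in Q_k^0$ satisfies $x(\delta(S))\ge\lceil d(S)\rceil$. Every $x\in Q_k$ satisfies
$$x(\delta(S)-t)\ge\lceil d(S)\rceil\qquad\text{for all }S\text{ and }t\in\delta(S).\tag{3}$$

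Under *line restoration*, a no-fault routing is fixed, and the load of a failed edge is sent between its ends on spare capacity. *Cycle protection* is the following special case. A real amount $\lambda_C\ge0$ of spare capacity is reserved on all edges of each cycle $C$, and the reservations on the cycles through an edge add up to at least its no-fault load. In both schemes the installed capacities are integers, and any solution is survivable.

We use two published results.

- **Jain (2001).** Suppose we are given integer edge-connectivity requirements between node pairs and integer upper bounds on the edges. If a real vector $x\ge0$ satisfies the bounds and the cut constraints for these requirements, then so does an integer vector of cost at most $2cx$.
- **Seymour (1979).** A vector $p\ge0$ is a nonnegative combination of incidence vectors of cycles if and only if $p_e\le p(\delta(S)-e)$ for all $S$ and $e\in\delta(S)$.

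**Lemma 1.** *If $x\ge0$ satisfies (3) and the integer vector $y$ carries $d$, then there is a solution with cycle protection of cost at most $2cx+6cy$.*

**Proof.** Fix a routing in $y$ on simple paths, with loads $f_e$, and lower each $y_e$ to $\lceil f_e\rceil$. Let $t\in\delta(S)$. A path through $t$ either has its ends separated by $S$ or uses a second edge of $\delta(S)$. So $f_t\le d(S)+f(\delta(S)-t)$. Rounding up and using (3) gives
$$y_t\le (x+y)(\delta(S)-t).\tag{4}$$

Put $x'_e=\lceil x_e\rceil+y_e$ if $y_e\ge1$, and $x'_e=x_e$ otherwise. Then $x+y\le x'\le x+2y$. For each $t$ with $y_t\ge1$, require connectivity at least $x'_t+y_t$ between the ends of $t$. Impose the upper bounds $\lceil x'_e\rceil$. By (4), $x'$ is fractionally feasible. Jain's theorem gives an integer vector $s$ with $cs\le 2cx+4cy$.

If $y_t\ge1$, then $s_t\le x'_t$, so $s(\delta(S)-t)\ge y_t$ whenever $t\in\delta(S)$. Thus the integer vector $p=y+s$ satisfies
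$$p\ge y,\qquad p(\delta(T)-t)\ge y_t\quad\text{for all }T\text{ and }t\in\delta(T).\tag{5}$$

Suppose $p_e>p(\delta(S)-e)$ for some $S$ and $e\in\delta(S)$. We claim that lowering $p_e$ by one preserves (5). First, $p_e-1\ge p(\delta(S)-e)\ge y_e$. Next, consider a pair $(T,t)$ in (5) with $e\in\delta(T)-t$. If $t\in\delta(S)$, then $y_t\le p_t\le p_e-1$. Otherwise $\delta(S\triangle T)$ contains $t$ but not $e$, and
$$y_t\le p(\delta(S\triangle T)-t)\le p(\delta(S)-e)+p(\delta(T)-t-e)\le p(\delta(T)-t)-1.$$
This proves the claim.

Repeating the step, we reach an integer $p$ with $y\le p\le y+s$ that meets Seymour's condition. Its decomposition into cycles protects the loads $f\le y$. The capacities $y+p$ cost at most $2cy+cs\le 2cx+6cy$. □

It therefore suffices to prove the upper bounds for the NDP.

## 4. The k-Partition Subproblem and a Key Theorem

Let $\ell$ be a metric on $V$. A *$k$-core network* consists of a set $K\subseteq V$ with $|K|\le k$ and one rooted tree for each node of $K$, subject to the following rules.

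- Every tree vertex has a *site* in $V$, and the sites of the roots are the nodes of $K$.
- Every node $u\in V$ is identified with a tree vertex whose site is $u$. The nodes of $K$ are identified with the roots.
- Every two roots are joined by an edge, and the length of each edge is the $\ell$-distance between the sites of its ends.

Let $\omega(u)\in K$ be the root above $u$. For a tree edge $\gamma$ of length $\ell_\gamma$, let $S_\gamma\subseteq V$ be the set of nodes below it. The distance between nodes in this network is
$$\rho(u,v)=\ell(\omega(u),\omega(v))+\sum_\gamma \ell_\gamma\,\mathbf 1[S_\gamma\text{ separates }u\text{ and }v].\tag{6}$$
Thus $\rho$ is a $k$-point semimetric plus a nonnegative combination of cuts. Let $\mathrm{dep}(u)$ be the length of the tree path from $u$ to its root. The triangle inequality gives
$$\ell(u,v)\le\rho(u,v)\le \ell(u,v)+2\,\mathrm{dep}(u)+2\,\mathrm{dep}(v).\tag{7}$$

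**Theorem 5.** *For every $n$-point metric $\ell$ and $1\le k\le n$, there is a random $k$-core network with $\mathbb E\rho(u,v)\le\alpha\,\ell(u,v)$ for all $u,v$, where $\alpha=1+O(\log(n/k))$.*

**Proof.** *Case 1: $k>n/2$.* Two-color a minimum spanning tree of $\ell$. Every node has a nearest neighbor of the other color. Choose $n-k$ nodes uniformly from the larger color class, and hang each from such a neighbor. The remaining nodes form $K$.

A node is chosen with probability at most $2(n-k)/n$, and its depth is at most its distance to any other node. By (7), we can take $\alpha=1+8(1-k/n)\le 1+8\ln(n/k)$.

*Case 2: $k\le n/2$.* Let $r=\lceil n/k\rceil$. For each node, take the smallest closed ball around it that contains at least $r$ nodes. Scan the nodes by nondecreasing radius, and put a node in $K$ if its ball is disjoint from the balls already chosen. Then $|K|\le n/r\le k$. The distance $a(u)=\ell(u,K)$ is at most twice the radius of the ball of $u$. Hence
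$$\text{fewer than }r\text{ nodes lie at distance less than }a(u)/2\text{ from }u.\tag{8}$$

Choose a uniform random ordering of $V$ and, independently, a uniform $\theta\in[0,1)$. Put $s_i=2^{i+\theta}$ for $i\in\mathbb Z$. For $0\le\beta\le\beta'$,
$$\mathbb E\sum_i s_i\,\mathbf 1[\beta\le s_i<\beta']=(\beta'-\beta)/\ln2.\tag{9}$$
Let $p_i(u)$ be the first node in the ordering that is within distance $s_i$ of $u$. Fix $i_0$ such that $2^{i_0+3}$ is at most the least positive distance, so that $p_{i_0}(u)=u$. For $u\notin K$, let $I(u)\ge i_0$ be the largest $i$ with $s_i<a(u)/4$.

The nonroot tree vertices are the distinct sequences
$$\big(I(u);\ p_{I(u)}(u),\dots,p_i(u)\big),\qquad u\notin K,\quad i_0\le i\le I(u).$$
The site of such a *level-$i$* vertex is its last entry, and its parent is obtained by deleting that entry. A top vertex $(I;p)$ is instead a child of a root nearest to $p$. Identify $u$ with its level-$i_0$ vertex.

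An edge between levels $i$ and $i+1$ has length at most $s_i+s_{i+1}=3s_i$. So the path from $u$ to its level-$i$ vertex has length at most $3s_i$. The edge to the root has length at most $s_{I(u)}+a(u)$. Hence $\mathrm{dep}(u)\le 2a(u)$.

Fix distinct $u,v$ with $a(u)\le a(v)$, and put $h=\ell(u,v)$. Since $a(v)\le a(u)+h$, (7) gives $\rho(u,v)\le 5h+8a(u)$. If $h\ge a(u)/4$, this is at most $37h$. So assume $h<a(u)/4$. Then $u,v\notin K$ and $\rho(u,v)\le10a(u)$.

If $I(u)\ne I(v)$, some $s_i$ lies in $[a(u)/4,a(v)/4)$, and $\rho(u,v)\le 40s_i$. By (9), this event contributes $O(h)$ to the expectation.

If $I(u)=I(v)=I$, let $i\le I$ be the largest index with $p_i(u)\ne p_i(v)$. When $i<I$, the two nodes share their level-$(i+1)$ vertex, so $\rho(u,v)\le12s_i$. When $i=I$, we have $a(u)\le 8s_i$, so $\rho(u,v)\le80s_i$.

For a node $w$, let $m(w)$ and $M(w)$ be the smaller and the larger of $\ell(w,u)$ and $\ell(w,v)$. They differ by at most $h$. Call $w$ a *candidate* if $m(w)<a(u)/4$. By (8) there are fewer than $r$ candidates. List them as $w_1,w_2,\dots$ by nondecreasing $m$.

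The first node, in the random ordering, of the union of the $s_i$-balls around $u$ and $v$ is some candidate $w_j$. It precedes $w_1,\dots,w_{j-1}$. It lies in only one of the two balls, because $p_i(u)\neq p_i(v)$. Therefore, when $I(u)=I(v)$,
$$\rho(u,v)\le 80\sum_j \mathbf 1[w_j\text{ precedes }w_1,\dots,w_{j-1}]\ \sum_{i'} s_{i'}\,\mathbf 1[m(w_j)\le s_{i'}<M(w_j)].$$
The first indicator has mean $1/j$ and is independent of $\theta$. By (9), the right side has expectation $O(h\sum_{j<r}1/j)=O(h\log(n/k))$. □

### 4.1. Routing

**Proof of the upper bound in Theorem 3.** Let $\ell$ be any metric, and take $\rho$ from Theorem 5. By hypothesis, (2) holds for each term of (6), and hence for $\rho$. So
$$\sum \ell(u,v)d_{uv}\le\mathbb E\sum\rho(u,v)d_{uv}\le\mathbb E\sum_e\rho(e)x_e\le\alpha\sum_e\ell(e)x_e.$$
By continuity, the resulting inequality holds for all semimetrics $\ell$. The Japanese Theorem shows that $\alpha x$ carries $d$. □

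### 4.2. Rounding

In the next two lemmas, $x$ is fixed and we may assume $c>0$ by perturbing the costs. Let $\ell$ be the shortest-path metric of $c$, so that $\ell(e)\le c_e$.

**Lemma 2.** *If $x\in Q_k^0$, then $z^0\le\alpha\,cx$, with $\alpha$ as in Theorem 5.*

**Proof.** Fix a $k$-core network for $\ell$. Its trees define a $k$-partition. On the edges between subsets, $x$ lies in the convex hull of the integer solutions of the shrunk NDP. So one of those solutions, $y'$, satisfies
$$\sum_{e=uv}\ell(\omega(u),\omega(v))\,y'_e\le\sum_{e=uv}\ell(\omega(u),\omega(v))\,x_e.$$

For each edge $e=uv$ between subsets, install $y'_e$ facilities along a shortest path of $G$ from $\omega(u)$ to $\omega(v)$. For each tree edge $\gamma$, install $\lceil d(S_\gamma)\rceil\le x(\delta(S_\gamma))$ facilities along a shortest path between the sites of its ends.

The sum of these installations carries $d$. A demand within one tree follows the tree path. Any other demand climbs to its root, follows its routing in the shrunk instance, and descends. By (6), the cost is at most $\sum_e\rho(e)x_e$. For the random network of Theorem 5, this has expectation at most $\alpha\,cx$. □

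**Lemma 3.** *If $x\in Q_2^0$ and $x$ carries $d$, then $z^0=O(\log n/\log\log n)\,cx$.*

**Proof.** By Jain's theorem, a forest of cost at most $2cx$ connects all pairs with positive demand. Chechik and Wulff-Nilsen (2018) prove the following for every integer $q\ge2$. Every metric on at most $n$ points has a graph on those points that stretches distances by at most $3q$ and weighs $O(n^{1/q})$ times a minimum spanning tree.

Apply this to the node set of each tree of the forest, with $q=\lceil2\log n/\log\log n\rceil$. The resulting spanners have total weight $O(\sqrt{\log n})\,cx$. Route each demand on a shortest spanner path, round the loads up, and replace each spanner edge by a shortest path of $G$. The cost is at most the weight of the spanners plus $3q\sum\ell(u,v)d_{uv}$. By (2), the last sum is at most $cx$. □

Lemmas 2 and 3 give the upper bounds for the NDP in Theorems 1, 2 and 4. By Lemma 1, every $x\in Q_k$ also gives a solution with cycle protection of cost at most $2cx+6z^0$. This proves the remaining upper bounds in Theorems 1 and 2.

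## 5. A Graph That Is Easy to Route in After Shrinking

In a graph of bounded degree, typical distances are $\Omega(\log n)$. We now construct such a graph in which every $k$-point semimetric has much smaller typical distances, relative to its average edge length. Put
$$w(n,k)=\frac{\log n}{\log(n/k)}+\log\log 2k .$$

**Theorem 6.** *There are absolute constants $\Delta$, $C$ and $n_0$ with the following property. Let $n\ge n_0$ be a power of two, and let $2\le k\le n/100$. There is a connected multigraph $H$ on $n$ nodes, with degrees at most $\Delta$, such that every $k$-point semimetric $\mu$ has a node $o$ with*
$$\sum_{v}\mu(v,o)\le C\,w(n,k)\sum_{e\in H}\mu(e).$$

### 5.1. The Construction

The graph $H$ is the union of three graphs on the same node set $V$. Loops have $\mu$-length zero and are discarded at the end.

- $H_1$ is a cubic graph with $|\delta(S)|\ge\eta\min\{|S|,n-|S|\}$ for all $S$, where $\eta>0$ is absolute. Such graphs exist for all large even $n$ (Bollobás 1988).
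- Let $q=2^b$ be the least power of two with $q\ge\log 2k$. Divide $V$ into *blocks* of $q$ nodes, and label the nodes of each block by the binary strings of length $b$. The graph $H_2$ has an edge from each string $a_1\cdots a_b$ to each of $a_2\cdots a_b0$ and $a_2\cdots a_b1$ in its block. This is the de Bruijn graph.
- $H_3$ has the edges $u\sigma_j(u)$ for $u\in V$ and $1\le j\le100$, where the permutations $\sigma_j$ are given by Lemma 4 below.

Thus $\Delta=207$ will do. Put $r=\lfloor n/k\rfloor\ge100$ and $N=\lfloor\min\{k,n^{0.1}\}\rfloor$.

Call a family $(T_u)_{u\in V}$ of subsets of $V$ a *trap* if $\sigma_j(u)\in T_u$ for at least $50n$ of the $100n$ pairs $(u,j)$. We need to exclude two types of traps.

**Type A.** Take a map $p:V\to V$ and nonempty sets $\Lambda(v)\subseteq V$ of size at most $r$, of which at most $k$ are distinct. Let $T_u=\{v:p(u)\in\Lambda(v)\}$ if this set has at most $n^{0.9}$ elements, and let $T_u=\emptyset$ otherwise.

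**Type B.** Take a map $\varphi:V\to\{1,\dots,N\}$ that is constant on blocks, and a relation $\Gamma\subseteq\{1,\dots,N\}^2$. Let $T_u=\{v:(\varphi(u),\varphi(v))\in\Gamma\}$. The family is of Type B if every $T_u$ has at most $n/50$ elements.

**Lemma 4.** *For large $n$, there are permutations $\sigma_1,\dots,\sigma_{100}$ for which no family of Type A or Type B is a trap.*

**Proof.** Choose the permutations independently and uniformly. Fix a family with $|T_u|\le\tau n$ for all $u$. One permutation sends each of $m$ specified nodes $u$ into $T_u$ with probability at most
$$\frac{(\tau n)^m}{n(n-1)\cdots(n-m+1)}\le(e\tau)^m.$$
There are at most $4^{50n}$ ways to specify $50n$ pairs. So the family is a trap with probability at most $(4e\tau)^{50n}$.

There are at most $n^n\cdot k^n\cdot n^{rk}\le n^{3n}$ families of Type A, and for them $\tau=n^{-0.1}$. Their total probability is at most $((4e)^{50}/n^2)^n$.

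There are at most $N^{n/q}2^{N^2}\le4^n$ families of Type B, and for them $\tau=1/50$. Their total probability is at most $4^n(4e/50)^{50n}\le4^{-49n}$.

For large $n$, the two probabilities add up to less than one. □

### 5.2. Proof of Theorem 6

If $\mu$ vanishes on all edges of $H$, it vanishes everywhere. Otherwise, scale it so that $\sum_{e\in H}\mu(e)=n$. Write $B(u,R)=\{v:\mu(u,v)\le R\}$.

We first record a consequence of expansion. With $C_1=100/\eta$,
$$\sum_v\mu(v,A)\le C_1n\qquad\text{whenever }|A|\ge n/100.\tag{10}$$
Indeed, for $t\ge0$ the set $S_t=\{v:\mu(v,A)>t\}$ misses $A$, so at least $\eta|S_t|/100$ edges of $H_1$ leave it. An edge $e$ leaves $S_t$ for a set of values of $t$ of measure at most $\mu(e)$. Integrating over $t$ gives (10).

**Step 1: Many balls are large.** Let $J=\lceil20\log n/\log r\rceil$. The average of $\log|B(u,R)|$ over $u$ is nondecreasing in $R$ and lies in $[0,\log n]$. So for some $R\in\{0,2,\dots,2J-2\}$, it increases by at most $(\log r)/20$ between $R$ and $R+2$. By Markov's inequality, all but at most $n/10$ nodes satisfy
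$$|B(u,R+2)|\le\sqrt r\,|B(u,R)|.\tag{11}$$

Order $V$ uniformly at random. Let $p(u)$ be the first node of $B(u,R)$. Let $\Lambda(v)$ consist of the first $r$ nodes of $B(v,R+1)$, or the whole ball if it is smaller. The set $\Lambda(v)$ depends only on the class of $v$ under $\mu$. So $p$ and $\Lambda$ define a family of Type A.

Call $u$ *good* if $p(u)$ is among the first $r$ nodes of $B(u,R+2)$. If $u$ satisfies (11), the expected position of $p(u)$ in that ball is
$$\frac{|B(u,R+2)|+1}{|B(u,R)|+1}\le\sqrt r.$$
Such a node fails to be good with probability at most $1/\sqrt r\le1/10$. Fix an ordering in which at least $4n/5$ nodes are good.

If $\mu(u,v)\le1$, then $B(u,R)\subseteq B(v,R+1)\subseteq B(u,R+2)$. Hence, for good $u$,
$$B(u,1)\subseteq\{v:p(u)\in\Lambda(v)\}\subseteq B(u,2R+1).\tag{12}$$

Let $A$ be the set of nodes $u$ with $|B(u,2R+1)|>n^{0.9}$. Suppose $|A|<n/10$. Then at least $7n/10$ nodes are good and outside $A$, and for each of them (12) gives $B(u,1)\subseteq T_u$. At most $n$ edges of $H_3$ are longer than 1. So $\sigma_j(u)\in T_u$ for at least $69n$ pairs, contrary to Lemma 4. We conclude that $|A|\ge n/10$.

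Take a maximal set $Z\subseteq A$ whose balls of radius $2R+1$ are pairwise disjoint. These balls are large and their centers lie in different classes, so $|Z|\le N$. Every node of $A$ is within distance $4R+2\le8J$ of $Z$. By (10),
$$\sum_v\mu(v,Z)\le(8J+C_1)n.\tag{13}$$

**Step 2: One ball contains a constant fraction of the nodes.** Consider a block $X$, and let $\mu_X$ be the total length of its $2q$ edges in $H_2$. Start at a uniform string and make $b$ random shifts. Each shift uses a uniform edge, and the final string is uniform and independent of the first. So the average distance between two independent uniform nodes of $X$ is at most $b\mu_X/(2q)$.

By averaging, some $v_X\in X$ satisfies
$$\sum_{u\in X}\mu(u,v_X)+q\,\mu(v_X,Z)\le \frac b2\,\mu_X+\sum_{v\in X}\mu(v,Z).$$
Let $\varphi$ map all of $X$ to a node of $Z$ nearest to $v_X$. Summing over the blocks and using (13), we obtain
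$$\sum_u\mu(u,\varphi(u))\le Dn,\qquad\text{where }D=b+8J+C_1=O(w(n,k)).\tag{14}$$

Since each $\sigma_j$ is a permutation, the triangle inequality gives
$$\sum_{u,j}\mu\big(\varphi(u),\varphi(\sigma_j(u))\big)\le200Dn+n\le300Dn.$$
At least half of the $100n$ terms are therefore at most $6D$. This means that the sets
$$T_u=\{v:\mu(\varphi(u),\varphi(v))\le6D\}$$
form a trap. Because $|Z|\le N$ and $\varphi$ is constant on blocks, Lemma 4 implies that some $T_u$ has more than $n/50$ elements.

Put $o=\varphi(u)$ for this $u$. By (14), at most $n/100$ nodes $v$ have $\mu(v,\varphi(v))>100D$. Hence $|B(o,106D)|\ge n/100$. Applying (10) to this ball gives $\sum_v\mu(v,o)\le(106D+C_1)n$. □

**Corollary 1.** *Let $H$ be as in Theorem 6, and let $W\ge C\,w(n,k)$. Suppose the total demand at each node is at most $1/W$. Then unit capacities on $H$ carry the demands in the shrunk instance of every $k$-partition.*

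**Proof.** For a $k$-point semimetric $\mu$ and its node $o$,
$$\sum_{\{u,v\}} d_{uv}\mu(u,v)\le\sum_{\{u,v\}}d_{uv}\big(\mu(u,o)+\mu(v,o)\big)\le\frac1W\sum_v\mu(v,o)\le\sum_{e\in H}\mu(e).$$
This is (2). □

## 6. Lower Bounds on the Gap

If $n<2n_0$ or $k>n/200$, then $\log(2n/k)$ is bounded, and the lower bounds in Theorems 1–3 are trivial. Otherwise, we build the instance on the largest power of two not exceeding $n$, and attach the remaining nodes by pendant edges with no demand. This changes the bounds only by constant factors. In §§6.1 and 6.2 we therefore assume that $n$ and $k$ are as in Theorem 6.

Give the edges of $H$ length 1, and put $L=\log(n/4)/\log(4\Delta)=\Theta(\log n)$.

**Lemma 5.** *Add to $H$ any edges of length $W\ge2+\log\log n$, with at most $\log n$ of them at each node. Then every ball of radius $L$ contains at most $n/2$ nodes.*

**Proof.** Let $\xi=1/(4\Delta)$, and give a walk of length $t$ the weight $\xi^t$. The edges at a node have total weight at most $\Delta\xi+\xi^W\log n\le1/2$. So the walks from a given node have total weight at most 2. At most $2\xi^{-L}=n/2$ of them have length at most $L$. □

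### 6.1. Without Metric Inequalities

**Proof of the lower bounds in Theorems 2 and 3.** Let $W=C\,w(n,k)$, and let $d_{uv}=1/(Wn)$ for all pairs. By Lemma 5, with no edges added, at least $n^2/4$ pairs are more than $L$ apart in $H$. So any vector that carries $d$ has total capacity at least $nL/(4W)$.

Unit capacities on $H$ total at most $\Delta n/2$. By Corollary 1, they satisfy the hypothesis of Theorem 3. Hence $\lambda\ge L/(2\Delta W)$, which is of the order (1).

For Theorem 2, let $G$ consist of two copies of each edge of $H$, with unit costs. The all-ones vector is an integer survivable solution of every shrunk instance, because a failure leaves one copy of $H$ intact. It therefore lies in $Q_k\subseteq Q_k^0$. Its cost is at most $\Delta n$, whereas $z\ge z^0\ge nL/(4W)$. □

### 6.2. With Metric Inequalities

The point just constructed violates the metric inequalities. We now add expensive edges with small fractional capacities. These satisfy the metric inequalities, but are of little use to an integer solution.

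**Proof of the lower bound in Theorem 1.** Let $W=\max\{C\,w(n,k),\,2+\log\log n\}$. Then
$$\frac LW=\Omega\left(\min\left\{\log\frac nk,\ \frac{\log n}{\log\log n}\right\}\right).$$
It suffices to obtain a ratio of $\Omega(L/W)$, so we may assume $W\le L$.

We add *chords* of length $W$ to $H$ by the usual greedy construction of graphs with large girth. As long as two nodes each have fewer than $\log n$ chords and are more than $L$ apart in the current graph, join them by a chord. At the end, the nodes with fewer than $\log n$ chords lie in one ball of radius $L$. By Lemma 5, the set $F$ of chords satisfies
$$\tfrac14n\log n\le|F|\le\tfrac12n\log n.$$

Every cycle through a chord has length more than $L+W$, as is seen by considering the last of its chords to be added. So any path between the ends of a chord, other than the chord itself, has length more than $L$.

Let $G$ consist of two copies of each edge of $H\cup F$, with cost equal to length. Place a demand of $1/(W\log n)$ between the ends of each chord. Let $x$ equal 1 on the copies of edges of $H$, and $1/(W\log n)$ on the copies of chords. This point has three properties.

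1. It is survivable, because each demand can use either copy of its own chord.
2. It lies in $Q_k$. The total demand at a node is at most $1/W$. By Corollary 1, the two copies of $H$ alone form an integer survivable solution of every shrunk instance, and $x$ dominates that solution.
3. Its cost is at most $\Delta n+2|F|/\log n\le(\Delta+1)n$.

Now let $y$ be any integer vector that carries $d$. If $y$ installs a facility on a copy of at least half of the chords, then
$$cy\ge\frac{W|F|}{2}\ge\frac{nL}{8W}.$$
Otherwise, at least half of the demands use only paths of length more than $L$, and
$$cy\ge\frac{|F|}2\cdot\frac{L}{W\log n}\ge\frac{nL}{8W}.$$

Thus $z^0\ge L\,cx/(8(\Delta+1)W)$. The optimum under each restoration scheme in Theorem 1 is at least $z^0$. This completes the proof. □

Two features of this example make the lower bound more general.

First, $x$ satisfies the metric inequalities for integer-valued $\mu$ even after their right-hand sides are rounded up. Under any failure, an intact copy of $F$ covers the unrounded right-hand side. An intact copy of $H$ contributes at least 1 more, unless $\mu$ vanishes.

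Second, the routings in properties 1 and 2 can protect each path by its parallel copy. The lower bound therefore persists for $k$-partition inequalities derived specifically for shared or dedicated path protection with splittable demands.

### 6.3. Partitions with Nearly n Subsets

**Proof of the lower bound in Theorem 4.** Take the complete graph with unit costs and all demands equal to $1/n^2$. An integer vector carries $d$ exactly when its support is connected and spanning, so $z^0=n-1$. Let $x_e=2/(2n-k)$ for all $e$. This vector carries $d$.

A partition into $j\le k$ subsets is crossed by at least $(j-1)(n-j/2)$ edges. Their total capacity is therefore at least $j-1$. These inequalities, with nonnegativity, describe the dominant of the spanning tree polytope of each shrunk graph (Chopra 1989). So $x\in Q_k^0$. Since $cx=n(n-1)/(2n-k)$,
$$g^0(n,k)-1\ \ge\ 1-\frac kn\ \ge\ \tfrac12\min\{1,\log(n/k)\}.$$

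This proves the claim when the minimum in Theorem 4 is below any fixed constant. When it is above a sufficiently large constant, the claim follows from Theorem 1. □

## 7. Conclusion

We have determined, up to constant factors and for every $k$, the worst-case strength of the capacity formulation with all $k$-partition inequalities. Five-partition inequalities, or those of any fixed size, cannot improve its order. A linear number of subsets is both necessary and sufficient for a bounded ratio. These are worst-case statements, and they do not conflict with the gains that small partitions give on practical instances.

Three questions remain open. The bounds in Theorems 2 and 3 can differ by a factor of $O(\log\log2k)$ when $k$ is unbounded and below $n^{1-1/\log\log n}$. We do not know whether Theorem 4 holds for the SNDP, since Lemma 1 loses a constant factor. Finally, our lower bounds concern inequalities in the capacity variables. Partition inequalities that also involve the flow variables may form a stronger hierarchy.
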